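\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\Op}{\mathcal{O}_p}

\begin{document}
\title{Kurtosis minus Squared Skewness via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klaassen and van Es showed that sample kurtosis minus squared sample skewness is asymptotically normal for i.i.d.\ observations with a finite eighth moment, and they determined the limit variance.
A simpler proof of their theorem is given here.
After subtraction of 1 and rescaling, the statistic is the residual variance of a least squares line.
Its linear term can be read off from this identity, without expanding the third and fourth sample moments and without the $\delta$-method.
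The same identity gives the constant in their test of unimodality in a few lines, as well as the limit law when the limit variance vanishes.
\end{abstract}

\section{Introduction}\label{intro}

Empirical studies often summarize the shape of a distribution by its skewness and kurtosis; examples are \cite{Cristelli} (complex dynamics) and \cite{Karagiorgis} (cryptocurrencies).
For a random variable $X$ with mean $\mu$ and variance $\sigma^2>0$, write
\begin{equation*}
\nu_k=\sigma^{-k}E\left((X-\mu)^k\right),\qquad
\tau=\nu_3,\qquad \kappa=\nu_4,\qquad \Delta=\kappa-\tau^2 .
\end{equation*}
Thus $\tau$ is the skewness and $\kappa$ the kurtosis.
The bound $\Delta\geq 1$ goes back to Pearson \cite{Pearson}.
Under unimodality it improves to $\Delta\geq 189/125$; see \cite{Mokveld}.

In \cite{KvE} Klaassen and van Es turn the latter bound into a test of unimodality.
The test rests on their main result, Theorem 2.1 of \cite{KvE}, a central limit theorem for the sample analogue $T_n$ of $\Delta$.
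The purpose of this note is a simpler proof of that result, with the same assumptions and including the explicit variance formula.
It appears below as Theorem \ref{general}.

We combine two classical ideas.
The first is the usual proof of Pearson's bound: for standardized $X$, the number $\Delta-1$ is the mean square of $X^2-\tau X-1$, the error in the linear regression of $X^2$ on $X$.
For the equivalent argument with moment determinants, see \cite{Wilkins} and, more generally, \cite{Lindsay}.
The second is the textbook fact that fitting the coefficients of a regression changes the mean squared error by only $\Op(1/n)$.
What we add is the observation that together they yield the limit theorem for $T_n$.
We know of no earlier proof of the theorem along these lines.

Section \ref{estimator} contains the complete proof, followed by a comparison with the earlier ones.
The other sections give two by-products.
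In Section \ref{biu} we recover the constant in the test of unimodality, and in Section \ref{degenerate} we treat the case of limit variance zero.
These two results are proved in Section \ref{proofs}.

\section{The estimator as a residual variance}\label{estimator}

Take independent copies $X_1,\dots,X_n$ of $X$, and assume $\sigma^2>0$ and $E(X^8)<\infty$.
Let $E_n$, $\var_n$ and $\cov_n$ denote mean, variance and covariance under the empirical distribution.
The statistic is
\begin{equation}\label{Tn}
T_n=\frac{m_4}{m_2^2}-\frac{m_3^2}{m_2^3},\qquad
m_k=\frac1n\sum_{i=1}^n (X_i-E_nX)^k .
\end{equation}
We work on the event $m_2>0$, whose probability tends to 1; elsewhere $T_n$ may be given any value.
Standardizing the observations changes neither $T_n$ nor the $\nu_k$, so let $\mu=0$ and $\sigma=1$.
Then $Y=X^2-\tau X-1$ satisfies
\begin{equation}\label{orth}
EY=0,\qquad E(XY)=0,\qquad E(Y^2)=E(X^2Y)=\Delta-1 .
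\end{equation}

The least squares line of any response $V$ on $X$ has residual variance
\begin{equation*}
\min_b\,\var_n(V-bX)=\var_n V-\cov_n(X,V)^2/m_2 .
\end{equation*}
For $V=(X-E_nX)^2$ this is $m_4-m_2^2-m_3^2/m_2=m_2^2(T_n-1)$.
For $V=Y$ the minimum is the same, because the two responses differ by an affine function of $X$.
Hence
\begin{equation}\label{key}
m_2^2\,(T_n-1)=E_n(Y^2)-(E_nY)^2-\left[E_n(XY)-E_nX\,E_nY\right]^2/m_2 .
\end{equation}

The variables $X$, $X^2-1$, $Y$ and $XY$ have mean zero and finite variance, so their sample means are $\Op(n^{-1/2})$.
Therefore $m_2=E_n(X^2)-(E_nX)^2=1+\Op(n^{-1/2})$, and
\begin{align*}
m_2^2\,(T_n-1)&=E_n(Y^2)+\Op(1/n),\\
m_2^2=2m_2-1+(m_2-1)^2&=E_n(2X^2-1)+\Op(1/n).
\end{align*}
Subtracting $\Delta-1$ times the second line from the first gives
\begin{equation}\label{linear}
m_2^2\,(T_n-\Delta)=E_nZ+\Op(1/n),\qquad Z=Y^2-(\Delta-1)(2X^2-1).
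\end{equation}
Here $EZ=0$ by (\ref{orth}), and $E(Z^2)<\infty$ since $Z$ is a quartic in $X$.
By the central limit theorem and Slutsky's lemma, $\sqrt n\,(T_n-\Delta)$ converges in distribution to $\mathcal N(0,E(Z^2))$.

It remains only to write $E(Z^2)$ in terms of moments.
Square $Z-\Delta=X^2(X-\tau)^2+2X(\tau-\Delta X)$ and take expectations:
\begin{align*}
E(Z^2)+\Delta^2={}&\nu_8-4\tau\nu_7+6\tau^2\nu_6-4\tau^3\nu_5+\tau^4\kappa\\
&+4\tau(\nu_5-2\tau\kappa+\tau^3)-4\Delta(\nu_6-2\tau\nu_5+\tau^2\kappa)\\
&+4(\tau^2-2\tau^2\Delta+\Delta^2\kappa).
\end{align*}
Since $\kappa=\Delta+\tau^2$, the four terms containing $\kappa$ add up to
$4\Delta^3-(3\tau^4+8\tau^2)\Delta+\tau^6-8\tau^4$.
This gives (\ref{variance}) below and completes the proof of

\begin{theorem}[Klaassen and van Es \cite{KvE}]\label{general}
For i.i.d.\ observations from any distribution with positive variance and finite eighth moment, the statistic (\ref{Tn}) satisfies
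\begin{equation*}
\sqrt n\,(T_n-\Delta)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\varsigma^2),\qquad n\to\infty,
\end{equation*}
with
\begin{equation}\label{variance}
\begin{split}
\varsigma^2={}&4\Delta^3-\Delta^2-\left(3\nu_3^4+16\nu_3^2-8\nu_3\nu_5+4\nu_6\right)\Delta\\
&+\nu_3^6-4\nu_3^4-4\nu_3^3\nu_5+2\nu_3^2(2+3\nu_6)+4\nu_3(\nu_5-\nu_7)+\nu_8 .
\end{split}
\end{equation}
\end{theorem}

The cases $\Delta=1$ and $\varsigma=0$ are included, with $\mathcal N(0,0)$ the point mass at 0.
The proof also shows that, for standardized $X$, formula (\ref{variance}) is the expanded form of
\begin{equation}\label{compact}
\varsigma^2=E\left(\left[(X^2-\tau X-1)^2-(\Delta-1)(2X^2-1)\right]^2\right).
\end{equation}

Two earlier routes to the theorem should be compared with this one.
The proof in \cite{KvE} linearizes each of $m_2$, $m_3$ and $m_4$, with corrections for the estimated mean.
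It then multiplies out these expansions in $m_2m_4-m_3^2-\Delta m_2^3$ and collects the first order terms.
The outcome is our $Z$ written in powers of $X$; the evaluation of its variance is left to the reader.
The other route, indicated in \cite{KvE} with a reference to \cite{Arellano}, is the multivariate $\delta$-method.
It needs the joint limit law of $(m_2,m_3,m_4)$, for which see also Proposition 1 of \cite{Afendras}, then the gradient of (\ref{Tn}), and then a quadratic form in six variances and covariances.

In the proof above, the single exact identity (\ref{key}) eliminates $m_3$ and $m_4$ before any approximation is made.
The estimated mean and the estimated slope enter only through squares of small quantities, so no first order corrections for them have to be computed.
The only function that is linearized is $m_2\mapsto m_2^2$, and the central limit theorem is applied once, in one dimension.

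\section{Boundary inflated uniform, BIU($1/2$)}\label{biu}

Let BIU($1/2$) be the mixture, with equal weights, of a point mass at 0 and the uniform distribution on $(0,1)$.
Up to affine maps it is the only unimodal distribution with $\Delta=189/125$; see \cite{Mokveld}.
For this reason the level $\alpha$ test of \cite{KvE} rejects unimodality if
\begin{equation*}
T_n\leq\frac{189}{125}-\frac{\varsigma}{\sqrt n}\,\Phi^{-1}(1-\alpha),
\end{equation*}
where $\Phi$ is the standard normal distribution function and $\varsigma$ is evaluated at BIU($1/2$).
In \cite{KvE} this constant is found by inserting the reduced moments up to order eight into (\ref{variance}).
Formula (\ref{compact}) reduces it to one elementary integral.

\begin{theorem}\label{constant}
Under {\rm BIU($1/2$)} one has $\Delta=189/125$ and
\begin{equation*}
\varsigma^2=\frac12\left(\frac{2304}{125}\right)^2\int_0^1 w^4(1-w)^2(3-5w)^2\,dw
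=\frac{2^{16}\times 3^2}{5^7\times 7}.
\end{equation*}
\end{theorem}

This agrees with the value in \cite{KvE}.

\section{Degeneracy}\label{degenerate}

By (\ref{compact}), $\varsigma$ vanishes if and only if the standardized $X$ satisfies
\begin{equation}\label{quartic}
(X^2-\tau X-1)^2=(\Delta-1)(2X^2-1)\quad\text{almost surely}.
\end{equation}
Such a distribution has at most four support points.
It can have any value $\Delta=d\geq1$.
Indeed, the roots $d\pm\sqrt{d^2-d}$ of $v^2=d(2v-1)$ are positive and enclose 1.
So there is a symmetric $X$ with $E(X^2)=1$ and $X^4=d(2X^2-1)$.
It has $\tau=0$ and $\Delta=\kappa=d$, and it satisfies (\ref{quartic}).

For a single sample central moment, degenerate limits are studied in \cite{Afendras} by the $\delta$-method.
For $T_n$ the second order terms are already displayed in Section \ref{estimator}.

\begin{theorem}\label{second}
Suppose that $\varsigma=0$ in Theorem \ref{general}, and let $X$ be standardized.
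If $(G_1,G_2,G_3)$ is a centered normal vector with the covariance matrix of $(X,Y,XY)$, then
\begin{equation*}
n\,(T_n-\Delta)\stackrel{\mathcal D}{\longrightarrow}
(\Delta-1)\left[2G_1^2-(G_2+\tau G_1)^2\right]-G_2^2-G_3^2 .
\end{equation*}
\end{theorem}

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{constant}}

Let $W$ have the BIU($1/2$) distribution, so that $E(W^k)=1/(2k+2)$ for $k\geq1$.
Its standardized version is $X=\sqrt{3/5}\,(4W-1)$, with $\tau=2(3/5)^{3/2}$.
Hence
\begin{equation*}
Y=\tfrac{8}{25}(30W^2-24W+1),\qquad 2X^2-1=\tfrac15(96W^2-48W+1),
\end{equation*}
and
\begin{equation*}
Y^2=\tfrac{64}{625}(900W^4-1440W^3+636W^2-48W+1).
\end{equation*}
By (\ref{orth}), $\Delta-1=\frac{64}{625}(90-180+106-12+1)=\frac{64}{125}$.
The constant and linear terms in $Z$ now cancel, leaving
\begin{equation*}
Z=\tfrac{64}{625}(900W^4-1440W^3+540W^2)=\tfrac{2304}{125}\,W^2(1-W)(3-5W).
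\end{equation*}
The atom at 0 contributes nothing to $\varsigma^2=E(Z^2)$, which yields the integral in the theorem.
That integral equals $\frac{25}{9}-10+\frac{94}{7}-8+\frac95=\frac{2}{315}$, and $2304=2^8\times3^2$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{second}}

With its remainder written out, (\ref{linear}) reads
\begin{align*}
m_2^2\,(T_n-\Delta)={}&E_nZ+(\Delta-1)\left[2(E_nX)^2-(m_2-1)^2\right]\\
&-(E_nY)^2-\left[E_n(XY)-E_nX\,E_nY\right]^2/m_2 .
\end{align*}
Since $\varsigma=0$, we have $E_nZ=0$ almost surely.
Also $m_2-1=E_nY+\tau E_nX-(E_nX)^2$.
By the multivariate central limit theorem, $\sqrt n\,(E_nX,E_nY,E_n(XY))$ converges in distribution to $(G_1,G_2,G_3)$.
Multiply the identity by $n$ and apply the continuous mapping theorem and Slutsky's lemma.
\hfill$\Box$

\end{document}
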